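\documentclass[paper=a4, fontsize=11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{sectsty}
\allsectionsfont{\centering\normalfont\scshape}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{assum}{Assumption}[section]

\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\hy}{\hat{\mathbf y}}
\newcommand{\vw}{\boldsymbol\omega}
\newcommand{\dmin}{d_{\min}}
\newcommand{\mmin}{m_{\min}}
\newcommand{\SRF}{\mathrm{SRF}}
\newcommand{\SNR}{\mathrm{SNR}}

\title{A Short Proof of the Computational Resolution Limit Bounds in Multi-dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

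\begin{center}\textbf{Abstract}\end{center}
How far apart must $n\ge2$ point sources in $\mathbb R^k$ be for noisy Fourier data with cutoff frequency $\Omega$ to determine their number and their positions? For sources clustered in a ball of radius $\frac{(n-1)\pi}{2\Omega}$ and uniformly bounded noise, Liu and Zhang showed that separations of order $\Omega^{-1}\SNR^{-1/(2n-2)}$ and $\Omega^{-1}\SNR^{-1/(2n-1)}$, respectively, are sufficient. Their proof is an induction on the dimension that rests on a separate one-dimensional theory. We give a direct and self-contained proof of both theorems, with smaller constants. Both follow from one inequality, obtained by testing the data against a product of sines and pairing the recovered points with the sources greedily. The constant in the two separation conditions can be taken to be $2\pi n$ in every dimension, and $4\pi e$ when the sources lie on a line.

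\section{Introduction}

The classical resolution criteria of Abbe \cite{Abbe} and Rayleigh \cite{Rayleigh} compare the distance between two sources with the reciprocal of the bandwidth. When the data are processed numerically, the noise level and the number of sources matter as well. Donoho \cite{Donoho} made this dependence quantitative for sources on a grid. Sharp rates in dimension one were later found by Demanet and Nguyen \cite{DN} on a grid and by Batenkov, Goldman and Yomdin \cite{BGY} off the grid. Recent min-max bounds in higher dimensions can be found in \cite{DB}.

Liu and Zhang call the smallest separation that guarantees a given recovery task its \emph{computational resolution limit}. For a cluster of $n$ sources with smallest amplitude $\mmin$, noise level $\sigma$ and cutoff frequency $\Omega$, they proved that this limit has order $\frac1\Omega(\sigma/\mmin)^{1/(2n-2)}$ for number detection and $\frac1\Omega(\sigma/\mmin)^{1/(2n-1)}$ for support recovery. The case of dimension one \cite{LZ1} relies on a nonlinear approximation theory for Vandermonde vectors. The upper bounds in $\mathbb R^k$ are the two main theorems of \cite{LZ}. They are reduced to dimension one by repeated projection onto hyperplanes, with the help of seven geometric lemmas.

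Parts of this theory have since been reproved and sharpened. In dimension one, Liu and Ammari \cite{LA1} obtained a shorter proof and better constants from their location-amplitude identities. In dimension two, for a smaller cluster and frequencies in a square, they obtained separation constants linear in $n$ by merging the two coordinates into one complex variable \cite{LA2}. Huang, Li and Liu \cite{HLL} treated number detection in every dimension without projections, through the singular values of multivariate Hankel and Vandermonde matrices. For frequencies in a cube and $\ell^1$ separation their constant is $4\sqrt2\,\pi n(3/\sqrt5)^k$, which grows with $n$ even on a line. None of these three results covers the two theorems of \cite{LZ} in full.

In this paper we prove both theorems, in all dimensions, by one elementary argument. A product of sines that vanishes at all true and recovered points except one source bounds the product of the distances from that source to the other points. A greedy pairing then selects a source for which all of these distances but one are bounded below, so the remaining distance is small. This gives support recovery. It also gives number detection, because a measure with too few atoms can be given an extra atom of amplitude zero far from the sources. The proof uses no projections, no induction on the dimension, no matrices and no result from the one-dimensional theory.

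The first step has a long history. Annihilating unwanted atoms is the idea of Prony's method, and products of one-dimensional trigonometric factors are a standard tool for bounding singular values of Fourier matrices \cite{LL,KN,Li}. Interpolating polynomials play a similar role in the moment comparison theorems of \cite{WY}. The closest earlier statement is \cite[Corollary 2.2]{LA1}, which contains a one-dimensional form of our Lemma~\ref{lem:sine}. The greedy rule is the familiar one from online matching \cite{KP}. Our contribution is to combine the two in Lemma~\ref{lem:key} and to derive both theorems from that single estimate.

\subsection{Organization of the paper}
Section~\ref{sec:results} states the results, including the theorems of \cite{LZ} with their original constants. Section~\ref{sec:proofs} proves them. Section~\ref{sec:appendix} contains elementary lower bounds for a product of distances.

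\section{Main results on computational resolution limits}\label{sec:results}

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^k$, $k\ge1$. Let $n\geq2$ and let
\[
\mu=\sum_{j=1}^n a_j\delta_{\vy_j},\qquad
\mathcal F\mu(\vw)=\sum_{j=1}^n a_je^{i\vy_j\cdot\vw},
\]
where the sources $\vy_j\in\mathbb R^k$ are distinct and the amplitudes $a_j\in\mathbb C$ are nonzero. Given a cutoff frequency $\Omega>0$ and a noise level $\sigma>0$, put
\[
\mmin=\min_j|a_j|,\qquad \dmin=\min_{p\ne j}\|\vy_p-\vy_j\|,\qquad
\SRF=\frac{\pi}{\Omega\dmin},\qquad \SNR=\frac{\mmin}{\sigma}.
\]
The last two quantities are the super-resolution factor and the signal-to-noise ratio. Our standing assumption is that of \cite{LZ}.

\begin{assum}\label{assum}
The sources satisfy $\|\vy_j\|\le\frac{(n-1)\pi}{2\Omega}$ for all $j$. The measurement $\mathbf Y$ satisfies $|\mathbf Y(\vw)-\mathcal F\mu(\vw)|<\sigma$ for all $\|\vw\|\le\Omega$.
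\end{assum}

The constants in our results are expressed through a parameter $\lambda\ge2$. Either of the following choices is allowed:
\begin{equation}\label{eq:lambda}
\lambda=n\quad\text{for arbitrary sources},\qquad\qquad
\lambda=2e\quad\text{if the sources lie on a line}.
\end{equation}

\subsection{Computational resolution limit for number detection}

The measures that the data cannot rule out are the following.

\begin{defi}
A measure $\hat\mu=\sum_{l=1}^m\hat a_l\delta_{\hy_l}$, with $\hat a_l\in\mathbb C$ and $\hy_l\in\mathbb R^k$, is $\sigma$-admissible if $|\mathcal F\hat\mu(\vw)-\mathbf Y(\vw)|<\sigma$ for all $\|\vw\|\le\Omega$.
\end{defi}

Since $\mu$ itself is $\sigma$-admissible, the next theorem gives a condition under which the sparsest admissible measures have exactly $n$ atoms.

\begin{thm}\label{thm:number}
Suppose that Assumption~\ref{assum} holds, that $\lambda$ is as in \eqref{eq:lambda}, and that
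\begin{equation}\label{eq:sepnum}
\dmin\ge\frac{2\pi\lambda}{\Omega}\Big(\frac{\sigma}{\mmin}\Big)^{\frac1{2n-2}}.
\end{equation}
Then every $\sigma$-admissible measure has at least $n$ atoms.
\end{thm}

\subsection{Computational resolution limit for stable support recovery}

\begin{defi}
Let $0<\delta\le\dmin/2$. A measure with $n$ atoms is within the $\delta$-neighborhood of $\mu$ if each of the $n$ open balls of radius $\delta$ centered at the sources contains exactly one of its atoms.
\end{defi}

\begin{thm}\label{thm:support}
Suppose that Assumption~\ref{assum} holds, that $\lambda$ is as in \eqref{eq:lambda}, and that
\begin{equation}\label{eq:sepsupp}
\dmin\ge\frac{2\pi\lambda}{\Omega}\Big(\frac{\sigma}{\mmin}\Big)^{\frac1{2n-1}}.
\end{equation}
Then every $\sigma$-admissible measure $\hat\mu=\sum_{l=1}^n\hat a_l\delta_{\hy_l}$ is within the $\frac{\dmin}2$-neighborhood of $\mu$, and its atoms can be numbered so that
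\begin{equation}\label{eq:error}
\|\hy_j-\vy_j\|<\frac{\pi n\,2^n\lambda^{2n-2}}{\Omega}\,\SRF^{2n-2}\,\frac{\sigma}{\mmin},\qquad 1\le j\le n.
\end{equation}
\end{thm}

The exponents in \eqref{eq:sepnum} and \eqref{eq:sepsupp} cannot be improved. For completeness we include the classical finite-difference example that shows this (compare \cite{Donoho,DN}).

\begin{prop}\label{prop:lower}
Let $n\ge2$, $0<\sigma<\mmin$, $N\in\{2n-2,\,2n-1\}$ and $0<\tau\le\frac1\Omega(\sigma/\mmin)^{1/N}$. Put $\mathbf t_l=((l-n)\tau,0,\dots,0)$. There are a measure $\mu$ with atoms $\mathbf t_0,\dots,\mathbf t_{n-1}$ and smallest amplitude $\mmin$, and a measure $\hat\mu$ with atoms $\mathbf t_n,\dots,\mathbf t_N$, such that $|\mathcal F\mu(\vw)-\mathcal F\hat\mu(\vw)|<\sigma$ for all $\|\vw\|\le\Omega$.
\end{prop}

For $N=2n-2$ the measure $\hat\mu$ has only $n-1$ atoms. For $N=2n-1$ it has $n$ atoms, each at distance at least $\tau=\dmin$ from every source. Particular values of $\tau$ give \cite[Propositions 2.4 and 2.8]{LZ}.

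\subsection{Remarks on the constants}

Let $\xi(0)=0$ and $\xi(r)=1+\frac12+\dots+\frac1r$ for $r\ge1$, and put
\[
A_r=\Big(\frac\pi2\Big)^{r-1}\Big(\frac{n(n-1)}{\pi}\Big)^{\xi(r-1)},\qquad
B_r=4^{r-1}\Big(\frac{(n+2)(n-1)}2\Big)^{\xi(r-1)}.
\]
Our two theorems contain those of Liu and Zhang, which read as follows.

\begin{cor}[{\cite[Theorems 2.3 and 2.7]{LZ}}]\label{cor:LZ}
Suppose that Assumption~\ref{assum} holds.
\begin{enumerate}
\item[(i)] Let $s$ be the dimension of the smallest subspace containing the sources. If
\[
\dmin\ge\frac{4.4\pi e\,A_s}{\Omega}\Big(\frac{\sigma}{\mmin}\Big)^{\frac1{2n-2}},
\]
then no $\sigma$-admissible measure has fewer than $n$ atoms.
\item[(ii)] If
\[
\dmin\ge\frac{5.88\pi e\,B_k}{\Omega}\Big(\frac{\sigma}{\mmin}\Big)^{\frac1{2n-1}},
\]
then every $\sigma$-admissible measure $\hat\mu=\sum_{l=1}^n\hat a_l\delta_{\hy_l}$ is within the $\frac{\dmin}2$-neighborhood of $\mu$. After renumbering its atoms, for all $j$,
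\[
\|\hy_j-\vy_j\|\le\frac{C(k,n)}{\Omega}\,\SRF^{2n-2}\,\frac{\sigma}{\mmin},
\qquad C(k,n)=B_k^{2n-1}\,n\,2^{4n-2}e^{2n}\pi^{-\frac12}.
\]
\end{enumerate}
\end{cor}

In \cite{LZ}, part (ii) also assumes that $\hat\mu$ is supported in the ball of Assumption~\ref{assum}. That hypothesis is not needed here.

\begin{remark}\label{rem:packing}
If the sources lie in an affine subspace of dimension $s$, then Theorems~\ref{thm:number} and~\ref{thm:support} also hold with $\lambda=3e^{1/s}n^{1-1/s}$; see Lemma~\ref{lem:packing}. In the plane, for instance, both separation constants are $O(\sqrt n)$. This refinement is not used for Corollary~\ref{cor:LZ}.
\end{remark}

\begin{remark}
In dimension one, the constants $2\pi e$ and $2.36\pi e$ of \cite{LA1} are smaller than our $4\pi e$. Liu and Zhang conjecture that the separation constants can be chosen independent of $n$ in every dimension, and we do not prove this. In the related setting of Gaussian mixtures, Gassiat and Naulet \cite{GN} obtain bounds in every dimension that are comparable to those on a line, by a much more elaborate construction of interpolating polynomials.
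\end{remark}

\section{Proof of main results}\label{sec:proofs}

Let Assumption~\ref{assum} hold, and define
\[
L=\frac{n\pi}{\Omega},\qquad
\rho(\vx,\vz)=\min\Big\{1,\frac{\|\vx-\vz\|}{L}\Big\},\qquad
\eta=2^n(\lambda\,\SRF)^{2n-2}\frac{\sigma}{\mmin}.
\]
The function $\rho$ is a metric on $\mathbb R^k$. Any two sources are at distance less than $L$, and $L/\dmin=n\,\SRF$. The right-hand side of \eqref{eq:error} equals $\eta L$.

\subsection{The basic estimate}

In the next two lemmas $\hat\mu=\sum_{l=1}^n\hat a_l\delta_{\hy_l}$ is a $\sigma$-admissible measure. The amplitudes $\hat a_l$ may vanish, and the points $\hy_l$ need not be distinct.

\begin{lem}\label{lem:sine}
For every $j$,
\[
\prod_{p\ne j}\rho(\vy_j,\vy_p)\prod_{l=1}^n\rho(\vy_j,\hy_l)<\frac{2\sigma}{\mmin}.
\]
\end{lem}

\begin{proof}
List the points $\vy_p$ ($p\ne j$) and $\hy_1,\dots,\hy_n$ as $\vz_1,\dots,\vz_{2n-1}$. If one of them equals $\vy_j$, the left-hand side is zero. Otherwise set
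\[
f(\vx)=\prod_{q=1}^{2n-1}\sin\big(\vw_q\cdot(\vx-\vz_q)\big),\qquad
\vw_q=\frac\pi2\,\rho(\vy_j,\vz_q)\,\frac{\vy_j-\vz_q}{\|\vy_j-\vz_q\|^2}.
\]
By Euler's formula, $f$ is an average of $2^{2n-1}$ functions $c\,e^{i\vw\cdot\vx}$ with $|c|=1$ and $\vw=\pm\vw_1\pm\dots\pm\vw_{2n-1}$. Since $\|\vw_q\|\le\frac{\pi}{2L}=\frac{\Omega}{2n}$, each such frequency has $\|\vw\|\le\Omega$, and so $|\mathcal F\mu(\vw)-\mathcal F\hat\mu(\vw)|<2\sigma$. As $f$ vanishes at every $\vz_q$, it follows that
\[
|a_jf(\vy_j)|=\Big|\int f\,d(\mu-\hat\mu)\Big|<2\sigma.
\]
Finally, $\sin\frac{\pi t}2\ge t$ for $0\le t\le1$, so
\[
f(\vy_j)=\prod_q\sin\Big(\frac\pi2\rho(\vy_j,\vz_q)\Big)\ge\prod_q\rho(\vy_j,\vz_q).\qedhere
\]
\end{proof}

We now choose the source at which to apply this bound.

\begin{lem}\label{lem:key}
Renumber the sources as follows. For $l=1,\dots,n-1$ in turn, let $\vy_l$ be a source nearest to $\hy_l$ among those not yet chosen. Let $\vy_n$ be the source that is left over. Then
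\[
\rho(\vy_n,\hy_n)<\eta.
\]
\end{lem}

\begin{proof}
For $l<n$, the source $\vy_n$ was still available when $\vy_l$ was chosen. Hence $\rho(\hy_l,\vy_l)\le\rho(\hy_l,\vy_n)$, and
\[
\rho(\vy_n,\vy_l)\le\rho(\vy_n,\hy_l)+\rho(\hy_l,\vy_l)\le2\rho(\vy_n,\hy_l).
\]
Put $P=\prod_{l<n}\rho(\vy_n,\vy_l)$. Lemma~\ref{lem:sine} with $j=n$ now gives
\[
2^{1-n}P^2\,\rho(\vy_n,\hy_n)<\frac{2\sigma}{\mmin}.
\]
The claim follows, because the separation of the sources gives $P\ge(\lambda\,\SRF)^{1-n}$ (Lemma~\ref{lem:product}).
\end{proof}

\subsection{Proof of the result for number detection}

\begin{proof}[Proof of Theorem~\ref{thm:number}]
Condition \eqref{eq:sepnum} says that $(2\lambda\,\SRF)^{2n-2}\sigma/\mmin\le1$, so $\eta\le2^{2-n}\le1$. Suppose that a $\sigma$-admissible measure has fewer than $n$ atoms. Write it as a sum of $n$ terms by adding terms of amplitude zero, and place the last point $\hy_n$ at distance at least $L$ from every source. Lemma~\ref{lem:key} gives $1=\rho(\vy_n,\hy_n)<\eta$, a contradiction.
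\end{proof}

\subsection{Proof of the result for support recovery}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
Condition \eqref{eq:sepsupp} says that $(2\lambda\,\SRF)^{2n-1}\sigma/\mmin\le1$. Since $n\le2^{n-1}$ and $\lambda\ge2$,
\[
\frac{\eta L}{\dmin}=\frac{n2^n}{\lambda}(\lambda\,\SRF)^{2n-1}\frac{\sigma}{\mmin}\le\frac{n}{2^{n-1}\lambda}\le\frac12 .
\]
In particular $\eta<1$, because $\dmin<L$. With the sources numbered as in Lemma~\ref{lem:key}, we therefore have
\[
\|\vy_n-\hy_n\|<\eta L\le\frac{\dmin}2 .
\]
Thus $\vy_n$ is the unique source nearest to $\hy_n$. By construction, the different source $\vy_1$ is nearest to $\hy_1$.

The order of the terms of $\hat\mu$ was arbitrary, so any two of them can be listed first and last. Hence each $\hy_l$ has a unique nearest source, at distance less than $\eta L\le\dmin/2$, and different indices $l$ give different sources. This is a bijection between the $n$ recovered points and the $n$ sources, and it satisfies \eqref{eq:error}.
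\end{proof}

\subsection{Proofs of the corollary and the lower bounds}

\begin{proof}[Proof of Corollary~\ref{cor:LZ}]
We have $A_1=B_1=1$. For $r\ge2$ we have $1\le\xi(r-1)\le r-1$, so both $A_r$ and $B_r$ are at least $\big(\frac{n(n-1)}2\big)^{\xi(r-1)}\ge\frac n2$.

For (i), take $\lambda=2e$ if $s=1$ and $\lambda=n$ otherwise. Then $\lambda\le2eA_s$, so $2\pi\lambda<4.4\pi eA_s$ and Theorem~\ref{thm:number} applies.

For (ii), take $\lambda=2e$ if $k=1$ and $\lambda=n$ otherwise. Then $\lambda\le2eB_k$, so $2\pi\lambda<5.88\pi eB_k$ and Theorem~\ref{thm:support} applies. The constant in \eqref{eq:error} satisfies
\[
\pi n\,2^n\lambda^{2n-2}\le\pi n\,2^{3n-2}e^{2n-2}B_k^{2n-2}=\frac{\pi^{3/2}}{2^ne^2B_k}\,C(k,n)<C(k,n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $c_l=(-1)^l\binom Nl\mmin$, and put $\mu=\sum_{l=0}^{n-1}c_l\delta_{\mathbf t_l}$ and $\hat\mu=-\sum_{l=n}^Nc_l\delta_{\mathbf t_l}$. The smallest amplitude of $\mu$ is $|c_0|=\mmin$. If $\|\vw\|\le\Omega$ and $\omega_1$ is the first coordinate of $\vw$, the binomial theorem gives
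\[
|\mathcal F\mu(\vw)-\mathcal F\hat\mu(\vw)|=\mmin\,|1-e^{i\tau\omega_1}|^N<\mmin(\tau\Omega)^N\le\sigma.\qedhere
\]
\end{proof}

\section{Appendix}\label{sec:appendix}

It remains to bound the product of the distances from one source to the others. Under Assumption~\ref{assum},
\begin{equation}\label{eq:rho}
\rho(\vy_j,\vy_p)=\frac{\|\vy_j-\vy_p\|}{\dmin}\cdot\frac1{n\,\SRF}.
\end{equation}
We shall also use the inequality $(n-1)!\ge(n/e)^{n-1}$, which follows from
\[
\frac{n^{n-1}}{(n-1)!}=\prod_{q=1}^{n-1}\Big(1+\frac1q\Big)^q\le e^{n-1}.
\]

\begin{lem}\label{lem:product}
Under Assumption~\ref{assum}, for $\lambda$ as in \eqref{eq:lambda} and every $j$,
\begin{equation}\label{eq:product}
\prod_{p\ne j}\rho(\vy_j,\vy_p)\ge(\lambda\,\SRF)^{1-n}.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:rho}, the claim is that $\prod_{p\ne j}\big(\|\vy_j-\vy_p\|/\dmin\big)\ge(n/\lambda)^{n-1}$. For $\lambda=n$ this holds because every factor is at least $1$. If the sources lie on a line and $q$ of them are on one side of $\vy_j$, the product is at least
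\[
q!\,(n-1-q)!=\frac{(n-1)!}{\binom{n-1}{q}}\ge\frac{(n-1)!}{2^{n-1}}\ge\Big(\frac n{2e}\Big)^{n-1}.\qedhere
\]
\end{proof}

The proofs of Theorems~\ref{thm:number} and~\ref{thm:support} use only two properties of $\lambda$, namely $\lambda\ge2$ and \eqref{eq:product}. Remark~\ref{rem:packing} therefore follows from the standard volume argument below.

\begin{lem}\label{lem:packing}
Under Assumption~\ref{assum}, if the sources lie in an affine subspace of dimension $s$, then \eqref{eq:product} holds with $\lambda=3e^{1/s}n^{1-1/s}$.
\end{lem}

\begin{proof}
Let $r_1\le\dots\le r_{n-1}$ be the distances from $\vy_j$ to the other sources. Within the subspace, the open balls of radius $\dmin/2$ around the $q$ nearest of these sources are disjoint. They lie in the ball around $\vy_j$ of radius $r_q+\dmin/2\le3r_q/2$. Comparing volumes gives $r_q/\dmin\ge q^{1/s}/3$. Hence
\[
\prod_{q=1}^{n-1}\frac{r_q}{\dmin}\ge\frac{((n-1)!)^{1/s}}{3^{n-1}}\ge\Big(\frac{(n/e)^{1/s}}{3}\Big)^{n-1}=\Big(\frac n\lambda\Big)^{n-1},
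\]
and \eqref{eq:product} follows from \eqref{eq:rho}.
\end{proof}

\end{document}
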